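# Quantum Quadratic Bandits Have Minimax Regret $\widetilde\Theta(d^{5/2})$, and Convex Bandits Cost at Most $\widetilde O(\sqrt d)$ Times More

Claude

*Autonomous unpublished manuscript*

## Abstract

With quantum reward oracles, linear bandits in dimension $d$ have minimax regret $\widetilde\Theta(d^{3/2})$, polylogarithmic in the horizon $T$. For convex losses, the best known lower bound is the linear one, and the best known upper bound is $\widetilde O(d^5)$, in a stronger model with free superposed queries. We prove that on every convex body, every quantum learner suffers regret $\Omega(d^{5/2}\log T)$ once $T$ exceeds a fixed polynomial in $d$, even if it keeps a quantum memory throughout. The bound holds for convex quadratic losses, where it is tight up to logarithmic factors. We also give an algorithm with regret $\widetilde O(d^3)$ for every bounded convex loss. It queries one classical action per round and pays for each query. The lower bound rests on a new information inequality for adaptive quantum algorithms, obtained by running the learner on oracles with complex-valued means.

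## 1 Introduction

The stochastic convex bandit is a basic model of optimization from noisy evaluations in which every evaluation has a cost. A learner knows a convex body $K\subset\mathbb R^d$ and faces an unknown convex function $f\colon K\to[0,1]$. In round $t=1,\dots,T$ it plays an action $x_t\in K$, whose random loss lies in $[0,1]$ and has mean $f(x_t)$. Its regret is
$$R(T)=\sum_{t=1}^T\Big(f(x_t)-\inf_K f\Big).\tag{1}$$
When $f$ is a convex polynomial of degree at most two, we call the problem a *quadratic bandit*. Classical learners suffer regret of order at least $\sqrt T$ already for linear $f$.

Wan, Zhang, Li, Zhang and Sun [1] showed that this barrier disappears when the loss sample is replaced by one call to a unitary encoding its distribution. They obtained regret $O(n\log T)$ for $n$ arms and $O(d^2\log^{5/2}T)$ for linear bandits. They asked which other bandit problems admit such speedups, how far the dependence on the dimension can be improved, and what lower bounds hold.

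Their two models are now well understood. Liu, Li and Lui proved that the $n$-armed minimax regret is $\Theta(n\log(1+T/n))$ [2]. They also proved that the dimension exponent for linear bandits is $3/2$ [3], matching an upper bound that follows from Hikima et al. [4].

Much less is known for convex losses. Li and Zhang [5] obtained regret $\widetilde O(d^5)$ and asked whether the exponent can be reduced. Their learner queries actions in superposition and is charged only for a separately reported guess, so it explores for free. To our knowledge, no lower bound beyond the linear one was known, and no bound polynomial in $d$ and $\log T$ had appeared for convex losses in the model of [1].

**Contributions.** We determine the dimension exponent for quadratic losses, and we place the exponent for general convex losses between $5/2$ and $3$. Table 1 lists the results, all of which hold on every convex body. Our main result is the lower bound, Theorem 1. The matching upper bound for quadratics, Corollary 1, is a short consequence of [3]. We do not close the remaining factor $\sqrt d$ for general convex losses.

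| Losses | Reference | Setting | Regret |
|---|---|---|---|
| Convex | [6] | Classical | $\Omega(d^{4/3}\sqrt T)$ |
| Linear | [2, 3, 4] | Quantum | $\widetilde\Theta(d^{3/2})$ |
| Convex | [5] | Quantum, free superposed queries | $\widetilde O(d^5)$ |
| Quadratic, hence convex | Theorem 1 | Quantum | $\Omega(d^{5/2}\log T)$ |
| Quadratic | Corollary 1 | Quantum | $O(d^{5/2}\log^{5/2}(dT))$ |
| Convex | Theorem 2 | Quantum | $O(d^3\log^9(dT))$ |

*Table 1: Expected regret. Lower bounds assume $T\ge\operatorname{poly}(d)$, and tildes hide powers of $\log(dT)$.*

Our hard instances hide a linear subspace outside which exploration is expensive. This idea comes from the classical lower bound of Rajaraman and Han [6]. Informally, the subspace has about $d^2$ parameters, and each bit of information about it costs regret $\sqrt d$.

The difficulty is that a learner with quantum memory produces no round-by-round observations to which a chain rule could be applied. We introduce a classical observer who sees the hidden parameters through *complex* Gaussian noise, and we run the learner on nonunitary oracles built from the observer's current estimate. By subharmonicity, this substitution cannot lower the average log-likelihood of a transcript. Its only cost is the loss of unitarity, which adds up over rounds. The lower bound of [3] also uses an auxiliary observation hidden from the learner, but it is a single real observation and the proof goes through Fisher information.

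Our algorithm estimates suboptimality to constant *relative* accuracy, which costs polylogarithmic regret at any action. It feeds these estimates to an online Newton method with Gaussian exploration, in the spirit of Lattimore and György [7] and Fokkema et al. [8]. Following Lee and Valiant [9], we smooth the logarithm of the suboptimality.

## 2 Preliminaries of Quantum Computation

**Basics.** A state is a unit vector $\psi$ in a finite-dimensional complex Hilbert space. A quantum operation is described by finitely many Kraus operators $A_j$ with $\sum_jA_j^\dagger A_j=I$. Index $j$ occurs with probability $\|A_j\psi\|^2$ and leaves a state proportional to $A_j\psi$. This covers unitaries, measurements and the discarding of registers.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\mathbb B$ for the unit ball. Mutual information is $I$ and differential entropy is $\operatorname{Ent}$, both in nats.

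**Quantum loss oracle.** As in [1], each action $x$ has a unitary
$$\mathcal O_x\colon|0\rangle\mapsto\sum_{\omega\in\Omega}\sqrt{P_x(\omega)}\,|\omega\rangle|\ell_x(\omega)\rangle,$$
where $\Omega$ is finite and $\ell_x\in[0,1]$ has mean $f(x)$. In round $t$ the learner chooses $x_t$ and calls $\mathcal O_{x_t}$ or $\mathcal O_{x_t}^\dagger$ at most once. Between calls it applies arbitrary quantum operations to a memory of any finite size. All choices may depend on earlier outcomes and on a private random seed. Our lower bound also allows controlled calls.

**Quantum Monte Carlo method.** Our algorithm uses only one quantum subroutine.

**Lemma 1** (Montanaro [10]). *For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, the algorithm $\mathrm{QMC}(\mathcal O_x,\epsilon,\delta)$ makes $O(\epsilon^{-1}\log(1/\delta))$ calls to $\mathcal O_x$ and $\mathcal O_x^\dagger$. With probability at least $1-\delta$, it returns $f(x)$ to within $\epsilon$.*

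**Position of the body.** The problem is affine invariant, so by John's theorem we assume $\frac1d\mathbb B\subseteq K\subseteq\mathbb B$. For $T\ge2$ let $K'=(1-1/T)K$ and $f^\circ=\min_{K'}f$. Every point of $K'$ is the center of a ball of radius $1/(dT)$ contained in $K$. Convexity and $0\le f\le1$ therefore give
$$f\text{ is }dT\text{-Lipschitz on }K',\qquad f^\circ\le\inf_Kf+1/T.\tag{2}$$

## 3 Quantum Quadratic Bandits

In this section we prove the lower bound and then show that it is tight for quadratic losses.

**Theorem 1.** *There are universal constants $c,T_0>0$ such that the following holds. Let $d\ge2$, let $K\subset\mathbb R^d$ be any convex body, and let $T\ge\max\{d^7,T_0\}$. For every quantum learner there is a convex quadratic $f\colon K\to[1/4,3/4]$, with Bernoulli loss oracles, on which*
$$\mathbb E[R(T)]\ge c\,d^{5/2}\log T.$$

We bound the regret averaged over a prior, so we may fix the learner's random seed.

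### 3.1 The hard instances

Let $n=\lfloor d/2\rfloor$. Write an action as $x=(u,y)$ with $u,y\in\mathbb R^n$, ignoring the last coordinate when $d$ is odd. Set
$$\sigma=\frac1{6\sqrt n},\qquad\kappa=\frac4{\sqrt n},\qquad\varepsilon=\frac{d\,n^{1/4}}{\sqrt T}\le1.$$

For $1\le k\le n$, let $\nu_k$ be the law of a $k\times n$ matrix with independent $N(0,\sigma^2)$ entries, conditioned to have operator norm at most $1/2$. Before conditioning, the expected norm is at most $\sigma(\sqrt k+\sqrt n)\le1/3$, so the event has probability at least $1/3$. The density of $\nu_k$ is thus at most $3(2\pi\sigma^2)^{-kn/2}$, and
$$\operatorname{Ent}(\nu_k)\ge\frac{kn}2\log(2\pi\sigma^2)-\log3.\tag{3}$$

Draw $W\sim\nu_n$ and $\theta^\top\sim\nu_1$ independently, and let
$$f(u,y)=\frac12+\frac1{48}\Big(|u-Wy|^2+\varepsilon|y|^2-\frac{2\varepsilon}d\,\theta^\top y\Big).\tag{4}$$
This is a convex quadratic with values in $[1/4,3/4]$ on $K$. It is minimized at $(W\theta/d,\theta/d)\in\frac1d\mathbb B\subseteq K$. With $r_t=u_t-Wy_t$, we have
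$$48\,R(T)=\sum_{t=1}^T\big(|r_t|^2+\varepsilon|y_t-\theta/d|^2\big).\tag{5}$$

The oracle is $\mathcal O_x=U(f(x))$, where $Y$ is the Pauli matrix and
$$U(w)=\mathrm{CNOT}\cdot\big(e^{-i\alpha(w)Y}\otimes I\big),\qquad\alpha(w)=\frac\pi4+\frac12\arcsin(2w-1).$$
Thus $U(w)|00\rangle=\sqrt{1-w}\,|00\rangle+\sqrt w\,|11\rangle$.

Let $\tau=(\tau_0,\dots,\tau_T)$ be the *transcript* of Kraus indices of the learner's operations, where $\tau_t$ follows round $t$. The action $x_t$ and the type of call in round $t$ are functions of $\tau_{<t}$. If the means used in the $T$ rounds are $w=(w_1,\dots,w_T)$, then $\tau$ has probability
$$\mathcal L_\tau(w)=\big\|A_TU_T(w_T)\cdots A_1U_1(w_1)A_0|0\rangle\big\|^2.\tag{6}$$
Here $A_t$ depends on $\tau_{\le t}$ and satisfies $\sum_{\tau_t}A_t^\dagger A_t=I$. Each $U_t$ is $U$, $U^{-1}$, a controlled version of one of these, or the identity.

### 3.2 An information inequality

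We first extend (6) to complex means in the disc $\mathbb D=\{w\in\mathbb C:|w-1/2|\le1/4\}$.

**Lemma 2.** *Each $U_t$ extends holomorphically to a neighborhood of $\mathbb D$, and $\|U_t(w)\|\le e^{2|\operatorname{Im}w|}$ on $\mathbb D$. If $\zeta\mapsto w(\zeta)$ is a polynomial map that sends the closed unit disc into $\mathbb D^T$, then*
$$\log\mathcal L_\tau(w(0))\le\frac1{2\pi}\int_0^{2\pi}\log\mathcal L_\tau\big(w(e^{i\varphi})\big)\,d\varphi.$$

*Proof.* The function $\alpha$ is holomorphic near $\mathbb D$ and real on the real axis. On $\mathbb D$ we have $|\alpha'(w)|=|1-(2w-1)^2|^{-1/2}\le2$, so $|\operatorname{Im}\alpha(w)|\le2|\operatorname{Im}w|$. The norm bound follows from $\|e^{\pm i\alpha Y}\|=e^{|\operatorname{Im}\alpha|}$.

Let $\psi(\zeta)$ be the vector in (6) evaluated at $w(\zeta)$. We may assume $\psi(0)\ne0$. The function $g(\zeta)=\langle\psi(0)|\psi(\zeta)\rangle/\|\psi(0)\|$ is holomorphic, and $|g|\le\|\psi\|$ with equality at $0$. The claim follows from the subharmonicity of $\log|g|$. ∎

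We now define the observer. Let $M\sim\nu_k$ be the only unknown, and suppose that the mean loss of $x=(u,y)$ is $F(x,My)$, where $F(x,\cdot)$ is a real polynomial. Assume that
$$F(x,My+e)\in\mathbb D\quad\text{whenever }x\in K,\ \|M\|\le\tfrac12,\ e\in\mathbb C^k,\ |e|\le1.\tag{7}$$
We will take $M=W$ with $\theta$ fixed, and then $M=\theta^\top$ with $W$ fixed.

The observer sees $\tau$ together with
$$Z_0=M+\Xi,\qquad o_t=My_t+\xi_t\quad(1\le t\le T).$$
The learner sees none of this extra data. Under a preliminary law $\mathbb P_0$, the noise $(\Xi,\xi)$ is independent of $(M,\tau)$ and has independent circular complex Gaussian entries. Their variance is $\sigma^2$ in $\Xi$ and $1/\kappa$ in $\xi_t$. We write $g_s$ for the product of the densities $(\pi s)^{-1}e^{-|z|^2/s}$ over the entries of a vector or matrix.

Define the least squares quantities
$$V_t=\sigma^{-2}I+\kappa\sum_{j\le t}y_jy_j^\top,\qquad Z_t=\Big(\sigma^{-2}Z_0+\kappa\sum_{j\le t}o_jy_j^\top\Big)V_t^{-1},$$
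$$m_t=Z_{t-1}y_t,\qquad e_t=m_t-My_t,\qquad s_t^2=y_t^\top V_{t-1}^{-1}y_t,\qquad\Lambda=\log\det(\sigma^2V_T).$$
The quantity $\Lambda$ depends only on $\tau$ and measures how widely the learner explores in $y$. Since $\Lambda=\sum_t\log(1+\kappa s_t^2)$ and $\kappa s_t^2\le\kappa\sigma^2\le1$,
$$\kappa\sum_ts_t^2\le2\Lambda.\tag{8}$$

**Lemma 3.** *Under $\mathbb P_0$, conditionally on $(M,\tau)$, the rows of $Z_t-M$ are independent circular complex Gaussians with covariance $V_t^{-1}$. The event $\mathcal G=\{|e_t|\le1\text{ for all }t\}$ has conditional probability at least $1/2$.*

*Proof.* Conditioning on $\tau$ fixes every $y_t$, and
$$Z_t-M=\Big(\sigma^{-2}\Xi+\kappa\sum_{j\le t}\xi_jy_j^\top\Big)V_t^{-1}.$$
Each row of the bracket has independent increments in $t$ and covariance $V_t$. For $j\le t$, corresponding rows of $Z_j-M$ and $Z_t-M$ therefore have cross-covariance $V_j^{-1}V_jV_t^{-1}=V_t^{-1}$. This proves the first claim and shows that $Z_t-M$ is a martingale in reversed time. Since $|y_t|\le1$, Doob's inequality bounds the probability of $\mathcal G^c$ by $\mathbb E_0\|\Xi\|\le\sqrt2\,\sigma(\sqrt k+\sqrt n)<1/2$. ∎

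From now on, given $(M,\tau)$, we draw the noise from $\mathbb P_0$ *conditioned on $\mathcal G$*. We write $\mathbb E$ for the resulting expectation. The pair $(M,\tau)$ keeps its true law, and conditionally on it:

- **(a)** The noise law is invariant under multiplication by a common phase $e^{i\varphi}$. In particular, the noise has mean zero.
- **(b)** Every nonnegative variable has expectation at most twice its expectation under $\mathbb P_0$.

**Lemma 4** (Information inequality). *Let each $a_t\in\mathbb C^k$ be a square-integrable function of $(Z_0,o_{<t},\tau_{<t})$. Then*
$$I(M;\tau,Z_0,o)\le1+9kn+\kappa\,\mathbb E\sum_t\big(|o_t-a_t|^2-|\xi_t|^2\big)+4\,\mathbb E\sum_t|\operatorname{Im}F(x_t,m_t)|.$$

*Proof.* Let $w_t=F(x_t,My_t)$ and $w_t'=F(x_t,m_t)$. Note that $w'_t$ is a function of $(Z_0,o_{<t},\tau_{<t})$. Define a reference density that does not involve $M$:
$$Q(\tau,Z_0,o)=g_{\sigma^2}(Z_0)\,\mathcal L_\tau(w')\prod_tg_{1/\kappa}(o_t-a_t)\,e^{-4|\operatorname{Im}w'_t|},$$
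with $Q=0$ if some $w'_t\notin\mathbb D$.

The total mass of $Q$ is at most one. Indeed, integrating over $o_T$ removes its Gaussian factor, and summing over $\tau_T$ removes $A_T$. By Lemma 2, $e^{-2|\operatorname{Im}w'_T|}U_T(w'_T)$ is a contraction, so removing it can only increase the mass. What remains is the same expression for $T-1$ rounds, and we conclude by induction.

The true density of the data given $M$ satisfies
$$P(\tau,Z_0,o\mid M)\le2\,g_{\sigma^2}(Z_0-M)\,\mathcal L_\tau(w)\prod_tg_{1/\kappa}(o_t-My_t).$$
Since $Q$ has mass at most one, $I(M;\tau,Z_0,o)\le\mathbb E\log(P/Q)$. On $\mathcal G$ we have $w'\in\mathbb D^T$ by (7). Hence the mutual information is at most
$$\log2+\frac{\mathbb E(\|M+\Xi\|_F^2-\|\Xi\|_F^2)}{\sigma^2}+\mathbb E\log\frac{\mathcal L_\tau(w)}{\mathcal L_\tau(w')}$$
plus the two sums in the statement. By (a), the second term equals $\mathbb E\|M\|_F^2/\sigma^2\le9kn$.

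It remains to show that the third term is nonpositive. Fix $(M,\tau)$ and a noise realization in $\mathcal G$. Multiplying the noise by $\zeta$ multiplies every $e_t$ by $\zeta$. By (7), the polynomial map $w_t(\zeta)=F(x_t,My_t+\zeta e_t)$ sends the unit disc into $\mathbb D^T$. It has $w(0)=w$ and $w(1)=w'$. By (a) we may average over $\zeta=e^{i\varphi}$, and Lemma 2 finishes the proof. ∎

### 3.3 Proof of the lower bound

We apply Lemma 4 twice. The first application shows that each unit of $\Lambda$ costs regret of order $n^{3/2}$.

**Lemma 5.** $\displaystyle\mathbb E\sum_t|r_t|^2\ge\frac{n^{3/2}}{20}\big(\mathbb E\Lambda-48n\big).$

*Proof.* Fix $\theta$, and take $M=W$ and $k=n$. Let
$$F(x,m)=\frac12+\frac1{48}\Big((u-m)^\top(u-m)+\varepsilon|y|^2-\frac{2\varepsilon}d\theta^\top y\Big),$$
where the transpose involves no conjugation. For the arguments in (7) we have $|u-m|\le5/2$. The bracket then has modulus at most $25/4+2<12$, so (7) holds.

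Choose $a_t=u_t$. Then $o_t-a_t=\xi_t-r_t$, and (a) gives
$$\mathbb E(|o_t-a_t|^2-|\xi_t|^2)=\mathbb E|r_t|^2.$$

Next, $\operatorname{Im}F(x_t,m_t)=-\frac1{24}(r_t-\operatorname{Re}e_t)^\top\operatorname{Im}e_t$. Under $\mathbb P_0$, given $(W,\tau)$, the real and imaginary parts of $e_t$ are independent $N(0,\frac12s_t^2I)$ vectors. By (b) and Cauchy–Schwarz,
$$4\,\mathbb E\big[|\operatorname{Im}F(x_t,m_t)|\,\big|\,W,\tau\big]\le\frac{s_t}4\big(|r_t|+\sqrt n\,s_t\big)\le\frac{|r_t|^2}{\sqrt n}+\frac{\sqrt n}2s_t^2.$$
Lemma 4 and (8) now yield
$$I(W;\tau,Z_0,o)\le10n^2+\frac5{\sqrt n}\,\mathbb E\sum_t|r_t|^2+\frac n4\,\mathbb E\Lambda.\tag{9}$$

For a lower bound, compare the posterior of $W$ with the Gaussian centered at $\operatorname{Re}Z_T$ whose rows are independent with covariance $\frac12V_T^{-1}$. Let $J=W-\operatorname{Re}Z_T$. Entropy is at most cross-entropy, so
$$\operatorname{Ent}(W\mid\tau,Z_0,o)\le-\frac n2\,\mathbb E\log\det\frac{V_T}\pi+\mathbb E\operatorname{tr}(JV_TJ^\top).$$
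The last term is at most $n^2$, by Lemma 3 and (b). Together with (3), this gives
$$I(W;\tau,Z_0,o)\ge\frac n2\,\mathbb E\Lambda-2n^2.$$
Combine this with (9) and average over $\theta$. ∎

The second application shows that learning $\theta$ requires $\Lambda$ to be large.

**Lemma 6.** $I(\theta;\tau\mid W)\le13n+8\,\mathbb E\Lambda.$

*Proof.* Fix $W$, and take $M=\theta^\top$ and $k=1$. Let $F(x,m)$ be (4) with $\theta^\top y$ replaced by $m$. For the arguments in (7), the bracket has modulus at most $9/4+1+3<12$, so (7) holds.

Choose $a_t=m_t$, so that $o_t-a_t=\xi_t-e_t$. Then
$$\kappa\sum_t\big(|o_t-a_t|^2-|\xi_t|^2\big)=\kappa\sum_t|e_t|^2-G,\qquad G=2\kappa\sum_t\operatorname{Re}(\xi_t\bar e_t).$$
By Lemma 3, (b) and (8), the first sum on the right has expectation at most $4\,\mathbb E\Lambda$. Under $\mathbb P_0$, given $(\theta,\tau)$, the terms of $G$ are martingale differences. Its second moment is therefore $2\kappa\sum_ts_t^2\le4\Lambda$. By (b),
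$$\mathbb E|G|\le4\,\mathbb E\sqrt\Lambda\le2+2\,\mathbb E\Lambda.$$

Finally, $\operatorname{Im}F(x_t,m_t)=-\frac\varepsilon{24d}\operatorname{Im}e_t$. Hence
$$4\,\mathbb E\sum_t|\operatorname{Im}F(x_t,m_t)|\le\mathbb E\sum_t\frac\varepsilon d\,s_t\le\frac{\varepsilon^2T}{4\kappa d^2}+\kappa\,\mathbb E\sum_ts_t^2\le\frac n{16}+2\,\mathbb E\Lambda.$$
Insert these bounds in Lemma 4, discard $(Z_0,o)$, and average over $W$. ∎

*Proof of Theorem 1.* Let $\mathcal R=48\,\mathbb E[R(T)]$, where the expectation includes the prior. Since $n\ge d/3$, we may assume $\mathcal R\le n^{5/2}\log T$.

Consider the estimate $\hat\theta=\frac dT\sum_ty_t$. By (5), convexity and $T\ge d^7$,
$$\mathbb E|\hat\theta-\theta|^2\le\frac{d^2\mathcal R}{\varepsilon T}\le\frac{d^{13/4}\log T}{\sqrt T}\le T^{-1/28}\log T.$$
Gaussians maximize entropy for a given second moment, so (3) gives
$$I(\theta;\tau\mid W)\ge\frac n2\log\frac{T^{1/28}}{36e\log T}-\log3.$$
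By Lemma 6, $\mathbb E\Lambda\ge48n+\frac n{500}\log T$ once $T$ exceeds a universal constant. Lemma 5 and (5) then give $\mathcal R\ge10^{-4}n^{5/2}\log T$.

This holds for every value of the seed. Some instance in the support of the prior therefore attains the claimed bound. ∎

### 3.4 A matching upper bound

Liu, Li and Lui [3] prove the following. A quantum linear bandit with a fixed set of $N$ actions in $\mathbb R^p$ and rewards in $[0,1]$ admits expected regret $O\big(p\log T\log(pT)\sqrt{\log(NT)}\big)$.

**Corollary 1.** *On every convex body, quantum quadratic bandits admit expected regret $O(d^{5/2}\log^{5/2}(dT))$. In the range of Theorem 1, their minimax regret is $\widetilde\Theta(d^{5/2})$.*

*Proof.* Take a $1/(dT^2)$-net of $K'$ with $N\le(3dT^2)^d$ points. By (2), restricting play to this net adds at most $2$ to the regret. The reward $1-f$ is linear in the $p=\binom{d+2}2$ monomials of degree at most two. Apply the cited bound. ∎

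## 4 Quantum Convex Bandits

In this section we present the algorithm QConvex, which needs no smoothness or strong convexity. Write $S=dT$ and $L=\log S$. We assume that $T\ge2$ and that $S$ exceeds a large universal constant, since otherwise $R(T)=O(1)$. All $o(1)$ terms tend to zero uniformly as $S\to\infty$.

Every call to QMC uses $\delta=T^{-2}$. At most $T$ calls begin within the horizon, so all of them are accurate with probability at least $1-1/T$. We analyze the ideal process in which each inaccurate output is replaced by the true mean. This changes the expected regret by at most $1$.

The algorithm plays only points of $K'$. We define the *cost* of playing $x$ as $f(x)-f^\circ\ge0$. By (2), the regret exceeds the total cost by at most $1$.

### 4.1 Estimating the logarithm of the gap

QConvex runs in phases. Each phase has a scale $\Delta\in[1/T,1]$ and a baseline $\ell$, intended to satisfy
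$$\Delta\le f^\circ-\ell\le2\Delta.\tag{10}$$
We assume (10) throughout Sections 4.1 and 4.2. It implies $\Delta\le f-\ell\le3$ on $K'$.

We first extend the gap $f-\ell$ to all of $\mathbb R^d$, using the gauge of $K'$ as in [8]. Define
$$p(x)=\min\{s\ge1:x\in sK'\},\qquad\bar x=x/p(x),$$
$$h(x)=p(x)\big(f(\bar x)-\ell\big)+S\big(p(x)-1\big),\qquad q=\log h.$$
Let $x^*$ minimize $f$ on $K'$, and let $h^\circ=f^\circ-\ell$.

**Lemma 7.** *The function $h$ is convex on $\mathbb R^d$ and has minimum $h(x^*)=h^\circ$. The function $q$ is $S^3$-Lipschitz, and $|q(x)|\le O(L)+\log(1+|x|)$.*

*Proof.* The function $(x,s)\mapsto s(f(x/s)-\ell)+S(s-1)$ is jointly convex on the convex set $\{s\ge p(x)\}$. It is nondecreasing in $s$, because $f-\ell>0$, $f$ is $S$-Lipschitz on $K'$, and $|x/s|\le1$. So $h$ is its minimum over $s$ and is convex. Also, $h(x)\ge f(\bar x)-\ell\ge h^\circ$, with equality at $x^*$.

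Since $p(x)\le1+2d|x|$, we have $1/T\le h(x)\le(S+3)(1+2d|x|)$. A convex function with this growth is $2d(S+3)$-Lipschitz. Both claims about $q$ follow. ∎

The next lemma is the source of the quantum speedup. A gap $w$ takes about $1/w$ rounds to measure to constant relative accuracy, and each round costs at most $w$. We remove the bias by randomized telescoping [11], which Sidford and Zhang [12] also applied to quantum mean estimation.

**Lemma 8.** *There is a procedure $\mathrm{Estimate}(x)$, defined for every $x\in\mathbb R^d$, that has expected cost $O(L^2)$ and returns $(q_0,\hat q)$ with*
$$|q_0-q(x)|\le\tfrac1{32},\qquad|\hat q-q(x)|\le\tfrac18,\qquad|\mathbb E\hat q-q(x)|\le S^{-3}.$$

*Proof.* Let $w=f(\bar x)-\ell\in[\Delta,3]$, and fix $a\le1/32$. For $i=0,1,\dots$, run QMC at $\bar x$ to obtain $\hat w$ with $|\hat w-w|\le a2^{-i-1}$. Stop as soon as $\hat w\ge2^{-i}$.

At that point $|\log(\hat w/w)|\le a$. Substituting $\hat w$ for $w$ in the definition of $h$ therefore gives $q(x)$ to within $a$. The loop stops at the latest when $2^{-i}\le w/2$, so it uses $O(L/(aw))$ rounds. Each round costs at most $w$, for a total of $O(L/a)$.

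Let $Y_j$ denote the output of a fresh run with $a=2^{-j}/32$, and let $j_{\max}=\lceil3\log_2S\rceil$. Obtain $q_0$ from a run with $j=0$. Pick $j\in\{1,\dots,j_{\max}\}$ with probability $2^{-j}$ and set
$$\hat q=q_0+2^j(Y_j-Y_{j-1}).$$
With the remaining probability set $\hat q=q_0$.

The correction has magnitude at most $3/32$, and the expectation telescopes to $\mathbb E\hat q=\mathbb EY_{j_{\max}}$. The expected cost is $O(L)+\sum_j2^{-j}O(2^jL)=O(L^2)$. ∎

### 4.2 Finding a point with a small gap

For a small universal constant $c_0>0$, set
$$\rho=1000\,dL^{3/2},\qquad\lambda=\frac1{20\rho\sqrt L},\qquad\eta=\frac{c_0}{dL^2},\qquad N=\Big\lceil\frac{100\rho^2}\eta\Big\rceil=O(d^3L^5).$$
For $z,v\in\mathbb R^d$ define
$$\chi(z,v)=|z|^2-d-\big(1-\lambda(|z|^2-d-1)\big)\langle z,v\rangle-\lambda\big(\langle z,v\rangle^2-|v|^2\big).$$
This equals $\langle z,b(z)\rangle-\operatorname{div}b(z)$ for the vector field $b(z)=(1+\lambda\langle z,v\rangle)(z-v)$. So for $z\sim N(0,I)$ and any Lipschitz function $\phi$, Gaussian integration by parts gives
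$$\mathbb E[\phi(z)\chi(z,v)]=\mathbb E\big[(1+\lambda\langle z,v\rangle)\,\langle\nabla\phi(z),z-v\rangle\big].\tag{11}$$
The left side is a quadratic in $v$ that can be estimated from one value of $\phi$. The right side is essentially nonnegative when $v$ is the minimizer. Algorithm 1 accumulates these quadratics.

> **Algorithm 1: Search**
>
> 1. Set $A\leftarrow S^{-2}I$ and $\mu\leftarrow0$. Repeat steps 2–5 $N$ times.
> 2. Draw $z\sim N(0,I)$ and set $X\leftarrow\mu+A^{-1/2}z$.
> 3. If $|z|^2\le100dL$, set $(q_0,\hat q)\leftarrow\mathrm{Estimate}(X)$ and record $(X,q_0)$. Otherwise set $\hat q\leftarrow0$.
> 4. Form the quadratic $\mathcal U(y)=|v|^2-\eta\hat q\,\chi(z,v)+S^{-2}|y|^2$, where $v=A^{1/2}(y-\mu)$.
> 5. If $\mathcal U$ is not strictly convex, stop. Otherwise set $A\leftarrow\frac12\nabla^2\mathcal U$ and $\mu\leftarrow\arg\min\mathcal U$.

Call a point $X$ *good* if $h(X)\le\frac{17}{16}h^\circ$. We track the potential
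$$\Psi=(x^*-\mu)^\top A(x^*-\mu)+\frac1\lambda\Big(\operatorname{tr}\frac A{S^{10}}-\log\det\frac A{S^{10}}-d\Big).$$
Both terms are nonnegative.

**Lemma 9.** *Suppose that a step starts with $A\succeq S^{-2}I$ and $\Psi\le\rho^2$, and that its sample $X$ is good with probability less than $1/2$. Then $\mathcal U$ is strictly convex, the new matrix satisfies $A'\succeq S^{-2}I$, and the new potential satisfies $\mathbb E\Psi'\le\Psi-\eta/100$.*

*Proof.* Let $v=A^{1/2}(x^*-\mu)$. For large $S$ we have $\rho\le S^2$ and $S^{-2}\le\lambda\le1/d$. The hypotheses and the inequality $s-\log s\ge s/2$ give
$$|v|\le\rho,\qquad\operatorname{tr}A\le2S^{10}(\lambda\rho^2+d)\le4S^{12},\qquad|X-x^*|\le S^3(1+|z|).\tag{12}$$
By Lemmas 7 and 8, $|\hat q|=O(L)$, with a constant that does not depend on $c_0$.

*The change in one step.* Put
$$\Gamma=\eta\lambda\hat q\,(zz^\top-I),\qquad\beta=\eta\hat q\,\big(1-\lambda(|z|^2-d-1)\big)z.$$
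For every $v'\in\mathbb R^d$,
$$|v'|^2-\eta\hat q\,\chi(z,v')=v'^\top(I+\Gamma)v'+\beta^\top v'-\frac{\operatorname{tr}\Gamma}\lambda.$$
Since $\hat q=0$ unless $|z|^2\le100dL$, we have $\|\Gamma\|=O(c_0\lambda)\le1/2$. Hence
$$A'=A^{1/2}(I+\Gamma)A^{1/2}+S^{-2}I\succeq S^{-2}I,\qquad\min\mathcal U\ge-\frac{\operatorname{tr}\Gamma}\lambda-\frac{|\beta|^2}2.$$
The first term of $\Psi'$ is
$$\mathcal U(x^*)-\min\mathcal U\le|v|^2-\eta\hat q\,\chi(z,v)+S^{-2}+\frac{\operatorname{tr}\Gamma}\lambda+\frac{|\beta|^2}2.$$
For the second term we use
$$\log\det A'-\log\det A\ge\operatorname{tr}\Gamma-\|\Gamma\|_F^2,$$
$$\operatorname{tr}A'-\operatorname{tr}A=\eta\lambda\hat q\,(z^\top Az-\operatorname{tr}A)+dS^{-2}.$$
The terms $\operatorname{tr}\Gamma/\lambda$ cancel, leaving
$$\Psi'-\Psi\le-\eta\hat q\,\Pi(z)+\frac{|\beta|^2}2+\frac{\|\Gamma\|_F^2}\lambda+o(\eta),\tag{13}$$
where $\Pi(z)=\chi(z,v)-S^{-10}(z^\top Az-\operatorname{tr}A)$. The two squared terms in (13) have expectation $O(\eta^2L^2(d+\lambda d^2))=O(c_0\eta)$.

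*Removing small errors.* By (12), $\Pi$ has $L^2$ norm $O(S^2)$. The event $|z|^2>100dL$ has probability at most $2^{d/2}e^{-25dL}\le S^{-24}$. By Lemmas 7 and 8, the difference $\mathbb E[\hat q\mid z]-q(X)$ therefore has $L^2$ norm $O(S^{-3})$. Integration by parts and (12) also give
$$\big|\mathbb E[q(X)(z^\top Az-\operatorname{tr}A)]\big|=\big|\mathbb E\langle\nabla q(X),A^{1/2}z\rangle\big|\le S^3\sqrt{\operatorname{tr}A}\le2S^9.$$
Thus $\mathbb E[\hat q\,\Pi(z)]=\mathbb E[q(X)\chi(z,v)]+o(1)$.

*The main term.* By (11),
$$\mathbb E[q(X)\chi(z,v)]=\mathbb E\big[(1+\lambda\langle z,v\rangle)D\big],\qquad D=\langle\nabla q(X),X-x^*\rangle.$$
Convexity of $h$ gives $D\ge1-h^\circ/h(X)\ge0$ almost surely. In particular, $D\ge1/17$ when $X$ is not good. By (12), we also have $D\le S^6(1+|z|)$.

The weight $1+\lambda\langle z,v\rangle$ is at least $1/2$ outside an event of probability at most $e^{-1/(8\lambda^2\rho^2)}=S^{-50}$. By Cauchy–Schwarz, that event contributes $o(1)$. Hence
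$$\mathbb E[q(X)\chi(z,v)]\ge\frac12\cdot\frac12\cdot\frac1{17}-o(1).$$
Substituting in (13) gives $\mathbb E\Psi'-\Psi\le-\eta\big(\frac1{68}-O(c_0)-o(1)\big)\le-\eta/100$. ∎

**Lemma 10.** *Search has expected cost $O(d^3L^7)$ and records a good point with probability at least $1/5$.*

*Proof.* The cost bound follows from Lemma 8, which holds at every point of $\mathbb R^d$. The initial potential satisfies
$$\Psi_0\le1+\frac{12dL}\lambda=1+240\,dL^{3/2}\rho\le\frac{\rho^2}4.$$
Let $\Psi_i$ be the potential after $i$ steps. Let $\Theta$ be the first $i$ at which $i=N$, or $\Psi_i>\rho^2$, or the next sample is good with conditional probability at least $1/2$. Lemma 9 and optional stopping give
$$\mathbb E\Psi_\Theta+\frac\eta{100}\,\mathbb E\Theta\le\frac{\rho^2}4.$$
By Markov's inequality, the events $\Psi_\Theta>\rho^2$ and $\Theta=N$ each have probability at most $1/4$. Outside these events, the next sample is good and recorded with probability at least $1/2-S^{-24}$. ∎

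### 4.3 The regret bound

Each phase repeats Search to estimate the optimal value, and then halves the scale.

> **Algorithm 2: QConvex** (halted when $T$ rounds have been played)
>
> 1. Set $\ell\leftarrow-1$ and $\Delta\leftarrow1$. While $\Delta\ge1/T$, repeat steps 2–4.
> 2. Run Search $\lceil10L\rceil$ times independently.
> 3. Let $(X,q_0)$ be the record of this phase with the smallest $q_0$. Set $\hat h\leftarrow e^{q_0}$ and $\hat x\leftarrow X/p(X)$.
> 4. Set $\ell\leftarrow\ell+\hat h-3\Delta/4$ and $\Delta\leftarrow\Delta/2$.
> 5. After the last phase, play $\hat x$ in all remaining rounds.

**Theorem 2.** *For every convex body $K\subset\mathbb R^d$, every convex $f\colon K\to[0,1]$ and every $T\ge2$, QConvex satisfies*
$$\mathbb E[R(T)]=O\big(d^3\log^9(dT)\big).$$

*Proof.* Condition (10) holds initially. Consider a phase that starts with (10). By Lemma 10, its expected cost is $O(d^3L^8)$, and it fails to record a good point with probability at most $(4/5)^{10L}\le S^{-2}$.

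If it records a good point, then
$$e^{-1/32}h^\circ\le\hat h\le\tfrac{17}{16}e^{1/32}h^\circ,$$
so $|\hat h-h^\circ|\le h^\circ/8\le\Delta/4$. The new value of $f^\circ-\ell$ is $h^\circ-\hat h+3\Delta/4\in[\Delta/2,\Delta]$. This is (10) for the next phase. Moreover,
$$f(\hat x)-f^\circ\le h(X)-h^\circ\le e^{1/32}\hat h-h^\circ\le\Delta.$$

There are at most $1+\log_2T$ phases. Up to and including the first failed phase, their total expected cost is $O(d^3L^9)$. Some phase fails with probability at most $(1+\log_2T)S^{-2}$. Whatever the algorithm does afterwards costs at most $T$, which contributes $O(1)$ in expectation. If no phase fails, the last one has $\Delta<2/T$, and step 5 costs at most $2$. ∎

**Remark 1.** A learner in the model of [5] can run QConvex and report the action it queries. For bounded losses, Theorem 2 therefore lowers the exponent in that model from $5$ to $3$. Theorem 1 does not apply there, because it charges every query and requires classical actions.

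## 5 Conclusion

The polylogarithmic regret found in [1] extends to all bounded convex losses, but curvature raises the price in the dimension. Quantum quadratic bandits have minimax regret $\widetilde\Theta(d^{5/2})$ on every convex body (Section 3), a factor $d$ above the worst linear bandit. General convex losses cost at most a further factor $\widetilde O(\sqrt d)$ (Section 4).

Three questions remain. First, what is the exponent for general convex losses within $[5/2,3]$? Second, is regret $\operatorname{poly}(d)\log T$, with a single logarithm, achievable? Third, how much does the exponent drop when actions may be queried in superposition?
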